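# Budgeted Continuous–Armed Bandits with Costless Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Budgeted Continuous–Armed Bandit (BCAB), a learner chooses arms from a continuum and pays a random cost for each pull until a budget $B$ runs out. The model requires expected costs to be bounded away from zero, although a range of quantities or intensities usually starts at zero. We ask what can be learned when the cost may vanish. For every cost profile, dimension and order of Hölder smoothness, we determine the minimax regret up to constant factors, and we attain it with an algorithm named B–Jet. With Lipschitz rewards and costs, one costless arm forces linear regret. More smoothness restores learning. On an interval, the regret is either linear or of the classical order. Monomial costs produce new rates, given by a water–filling equation. Every analytic cost has the classical rate once the smoothness is large enough. In two or more dimensions, almost costless arms can be much harder than costless ones.

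## 1 Introduction

In a budgeted bandit problem, each pull returns a reward and consumes part of a budget, and the learner looks for the arm with the best ratio of expected reward to expected cost. Trovò, Paladino, Restelli and Gatti [18] extended the problem to a continuum of arms. Their B–Zoom algorithm has regret $\tilde O(B^{\frac{d+1}{d+2}})$, where $d$ is the Zooming dimension of the ratio. They rule out costless arms by assuming that every expected cost is at least a known $\lambda>0$.

The assumption fails in simple situations. An advertiser can buy no traffic, and a sensor run at power $x_1$ for a time $x_2$ uses energy of order $x_1x_2$. The cheap arms cannot just be discarded, because the best ratio may be found among them. They are not cheap to explore either: estimating a ratio to accuracy $\varepsilon$ can take a budget of order $\varepsilon^{-2}$, however little one pull costs. Moreover, a ratio of smooth functions can be very irregular where both vanish. So *when is a BCAB with costless arms learnable, and at what rate?*

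**Related works** Budgeted bandits with random costs have been studied with finitely many arms [6, 8], with a reservoir of arms [13], and on an interval [18], in each case with positive expected costs. Bandits with knapsacks [5] allow zero consumption by making time a resource, and handle continuous pricing and procurement problems by discretization. With unit costs, the Lipschitz problem is well understood [10, 11, 17]. For $\beta$–Hölder rewards in dimension $D$, Liu, Wang and Singh [14] obtain the optimal order $B^{\frac{\beta+D}{2\beta+D}}$ up to logarithms by running a linear bandit in each cell of a grid. We call this order the *classical rate*; see [16] for recent work on exact rates. None of these results determines the regret for a general cost that vanishes.

We keep the two–layer design of [14]. Inside it we use barycentric spanners [4], elimination under misspecification [12], and confidence levels in the style of MOSS [2]. The new ingredient is an approximation theorem with error relative to an arbitrary weight. Such estimates are known for special weights, for instance functions of the distance to a point or to a regular set [15, 19]. Ours builds on Whitney's idea of describing an ideal of smooth functions by its jets [20].

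**Original contributions** We replace the bounds $\lambda\le\mu_c\le1$ on the expected cost by $\lambda w\le\mu_c\le w$, where the function $w$ may vanish.

- For every $w$, $D$ and $\beta$, we show that one packing number determines the minimax regret. The upper and lower bounds have no logarithmic gap, and their constants do not depend on $w$ (Theorems 2 and 3).
- On an interval, the regret is linear if the Taylor polynomial of the cost vanishes at some arm, and classical otherwise. In the second case the learner does not need to know $w$ (Theorems 4 and 5).
- For $w=\prod_i x_i^{m_i}$ and $\beta>\sum_i m_i$, the regret exponent is $\frac{\sigma+1}{2\sigma+1}$, where $\sum_i\max\{\sigma,m_i\}=\beta$. We also find the exact logarithmic factor (Theorem 6). For $D\ge2$, adding a tiny constant to $w$ makes the regret linear (Corollary 2).
- For every analytic $w$, the classical rate holds for all large $\beta$ (Theorem 7).

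## 2 Problem formulation

The arm space is $\mathcal A=[0,1]^D$ with the sup norm. A *ball* is a set $\mathcal B(\rho,x)=\{y\in\mathcal A:\|y-x\|\le\rho\}$ with $x\in\mathcal A$ and $0<\rho\le1$.

Fix $\beta>0$ and put $\ell=\lceil\beta\rceil-1$. For $f\in C^\ell(\mathcal A)$, let $\|f\|_\beta$ be the largest of the sup norms of its derivatives of order at most $\ell$ and the $(\beta-\ell)$–Hölder constants of those of order $\ell$. The *jet* of $f$ at $z$ is $J_zf=(\partial^af(z))_{|a|\le\ell}\in\mathbb R^q$, where $q=\binom{D+\ell}{D}$.

At round $t$ the learner pulls $x_t$ and observes a reward and a cost $(r_t,c_t)\in[0,1]^2$. The pair is drawn afresh from a distribution that depends on $x_t$, with means $\mu_r(x_t)$ and $\mu_c(x_t)$. Given $L\ge1$, $\lambda\in(0,1]$ and a nonzero *envelope* $w:\mathcal A\to[0,1]$, the class $\mathcal I(w)$ consists of the instances with

$$\|\mu_r\|_\beta\le L,\qquad\|\mu_c\|_\beta\le L,\qquad0\le\mu_r\le w,\qquad\lambda w\le\mu_c\le w .$$

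We call such a $\mu_c$ *admissible* and assume that one exists. The learner knows $B\ge1$, $\beta$, $L$, $\lambda$ and $w$. The model of [18] is the case $D=\beta=1$, $w\equiv1$.

On $\mathcal A_+=\{w>0\}$, let $\mu=\mu_r/\mu_c$, $\mu^*=\sup\mu\le1/\lambda$ and $\Delta=\mu^*-\mu$. Some bound on the ratio is necessary, since otherwise the optimal reward is infinite.

Let $\tau\le\infty$ be the first round at which the total cost exceeds $B$. A policy earns $\sum_{t<\tau}r_t$. With $\mathrm{OPT}$ the supremum of the expected earnings when the instance is known, the *regret* and the *minimax regret* are

$$\mathcal R(B)=\mathrm{OPT}-\mathbb E\sum_{t<\tau}r_t,\qquad\mathcal R_w(B)=\inf_{\text{policies}}\ \sup_{\mathcal I(w)}\mathcal R(B).$$

Both $x_t$ and the event $\{t\le\tau\}$ are determined before $(r_t,c_t)$ is drawn. In expectations of sums over $t\le\tau$, we may therefore exchange observations and their means. In particular,

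$$\mathbb E\sum_{t\le\tau}\mu_c(x_t)=\mathbb E\sum_{t\le\tau}c_t\le B+1,\tag{1}$$

and this quantity is at least $B$ if $\tau<\infty$ almost surely. Only the reward of round $\tau$ is forfeited. Considering first the policies that repeat one arm of $\mathcal A_+$, and then all policies, we get

$$\mu^*B-1\le\mathrm{OPT}\le\mu^*(B+1).\tag{2}$$

Hence a policy that plays in $\mathcal A_+$ and stops almost surely has

$$\mathcal R(B)\le\mathbb E\sum_{t\le\tau}c_t\Delta(x_t)+\frac2\lambda.\tag{3}$$

In Section 3, the symbols $\lesssim$ and $\asymp$ hide constants that depend only on $D,\beta,L,\lambda$. In Section 4 the constants may also depend on $w$.

## 3 The proposed method

We first define the complexity of an envelope and use it to split the arms into cells on which the problem is nearly linear. We then describe the algorithm and prove matching bounds on the regret.

### 3.1 The B–Jet algorithm

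Let $|h|_w=\inf\{s\ge0:|h|\le sw\text{ on }\mathcal A\}$. Let $\mathcal F$ be the linear space of functions for which both $\|h\|_\beta$ and $|h|_w$ are finite. It contains $\mu_r$ and $\mu_c$.

**Definition 1.** *A ball is $\varepsilon$–wide if it contains the support of some $h\in\mathcal F$ with $\|h\|_\beta\le1$ and $|h|_w\ge\varepsilon$. Let $N(\varepsilon)\le\infty$ be the supremum of the sizes of families of disjoint $\varepsilon$–wide balls, and let*

$$\Phi(B)=\sup_{0<\varepsilon\le1}\min\{\varepsilon B,\ N(\varepsilon)/\varepsilon\}.$$

An $\varepsilon$–wide ball has room to hide a change of order $\varepsilon$ in the ratio. The condition $|h|_w<\infty$ forces $h$ to vanish wherever the cost does, and at least as fast.

Fix a smooth $\chi:\mathbb R^D\to[0,1]$ with $\chi(0)=1$ and support in $(-1,1)^D$. Put $\chi_{\rho,x}(y)=\chi((y-x)/\rho)$.

**Lemma 1.** *Let $\mathcal B=\mathcal B(\rho,x)$.*

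*(a) Suppose that on $\mathcal B$ we have $|\partial^af|\le H\rho^{\beta-|a|}$ for $|a|\le\ell$, and that the derivatives of order $\ell$ have Hölder constant at most $H$. Then $\|\chi_{\rho,x}f\|_\beta\lesssim H$.*

*(b) If $J_zf=0$ and $\|z-x\|=2\rho$, then $\|\chi_{\rho,x}f\|_\beta\lesssim\|f\|_\beta$.*

*(c) If $h$ is supported in $\mathcal B$, then $|\partial^ah|\lesssim\|h\|_\beta\,\rho^{\beta-|a|}$ for $|a|\le\ell$.*

*Proof.* (a) Rescale $\mathcal B$ to unit radius and apply the product rule. This gives the bound inside the convex set $\mathcal B$. A segment in $\mathcal A$ that leaves $\mathcal B$ does so at a point where all derivatives of the product vanish, so the Hölder bound extends to $\mathcal A$.

(b) Taylor's formula gives $|\partial^af(y)|\lesssim\|f\|_\beta\|y-z\|^{\beta-|a|}$, so (a) applies.

(c) This is immediate if $\rho\ge1/4$. Otherwise some $z\in\mathcal A$ has $\|z-x\|=2\rho$. There $J_zh=0$, and the same Taylor bound applies. □

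We use the following fact from [4]. Every nonempty bounded set $V\subset\mathbb R^q$ has a *spanner*: points $v_1,\dots,v_q\in V$, possibly repeated, such that each $v\in V$ equals $\sum_la_lv_l$ with $|a_l|\le2$. To see this, choose from $V$ a basis of its span whose determinant has at least half the supremal absolute value, and apply Cramer's rule.

Taylor polynomials are not suitable local models here. They need not vanish on the costless arms, so their error relative to $w$ can be infinite. We use instead members of $\mathcal F$ that reproduce the jet.

**Theorem 1.** *If $N(\varepsilon)<\infty$, then $\mathcal A_+$ can be partitioned into $K\le2^DN(\varepsilon)+1$ cells with the following property. For each cell there are $f_1,\dots,f_q\in\mathcal F$ such that, for every $f\in\mathcal F$, some $g$ in their span satisfies*

$$|f-g|\le C_1\varepsilon\|f\|_\beta\,w\quad\text{on the cell}.$$

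*The constant $C_1$ depends only on $D$ and $\beta$.*

*Proof.* We first find at most $2^DN(\varepsilon)$ points that meet every $\varepsilon$–wide ball, by the classical greedy argument for cubes (see [9]). Take finitely many such balls and view them as full cubes in $\mathbb R^D$. Every cube that meets the smallest one contains one of its $2^D$ vertices. Record these vertices, delete the cubes containing one of them, and repeat. The selected cubes are disjoint, so there are at most $N(\varepsilon)$ steps. Clipping the recorded points to $\mathcal A$ keeps them in the same cubes, because the centers lie in $\mathcal A$.

The tuples in $\mathcal A^{2^DN(\varepsilon)}$ that meet a given ball form a closed set. By compactness, one tuple meets all the $\varepsilon$–wide balls. Add an arbitrary point, and call the resulting nonempty set $Z$.

The cell of $z\in Z$ consists of the points of $\mathcal A_+$ whose nearest point in $Z$ is $z$, with ties broken in a fixed order. Choose $f_1,\dots,f_q\in\mathcal F$ with $\|f_l\|_\beta\le1$ whose jets form a spanner of $\{J_zf:f\in\mathcal F,\ \|f\|_\beta\le1\}$. Given $f\in\mathcal F$, there is then $g=\sum_la_lf_l$ with $J_zg=J_zf$ and $|a_l|\le2\|f\|_\beta$. The difference $u=f-g$ lies in $\mathcal F$, has zero jet at $z$, and satisfies $\|u\|_\beta\le(1+2q)\|f\|_\beta$.

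Let $x$ be in the cell. If $x=z$, then $u(x)=0$. Otherwise put $\rho=\|x-z\|/2$. The ball $\mathcal B(\rho,x)$ misses $Z$, so it is not $\varepsilon$–wide. It contains the support of $h=\chi_{\rho,x}u$, which lies in $\mathcal F$ by Lemma 1(b) and because $|h|\le|u|$. Thus $|h|_w\le\varepsilon\|h\|_\beta$, and

$$|u(x)|=|h(x)|\le\varepsilon\|h\|_\beta\,w(x)\le C_1\varepsilon\|f\|_\beta\,w(x).\qquad\square$$

On cell $i$, define the bounded feature map $\phi_i=(f_1,\dots,f_q)/w$. Set $\bar n=B/K$ and

$$n_j=2^j,\qquad\delta_j=\sqrt{\frac{3\ln(e+\bar n/n_j)}{n_j}},\qquad\eta=\frac{2(1+2q)C_1L\varepsilon}{\lambda^2},\qquad b_j=\eta+\frac{4q}{\lambda^2}\delta_j .$$

To make all choices measurable, we restrict the arms to a countable dense subset of $\mathcal A_+$ and drop empty cells. This does not change $\mu^*$, since $\mu$ is continuous on $\mathcal A_+$.

---

**Algorithm 1** The B–Jet algorithm with accuracy $\varepsilon$

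For each cell $i$, let the active set $S_i$ be the whole cell, and set $j_i=0$ and $u_i=+\infty$. Repeat until the budget is exceeded:

1. Choose a cell $i$ with the largest index $u_i$, and start its phase $j=j_i$.
2. Choose $y_1,\dots,y_q\in S_i$ whose features form a spanner of $\phi_i(S_i)$. Write $\phi_i(x)=\sum_la_l(x)\phi_i(y_l)$ with $|a_l(x)|\le2$.
3. Pull each $y_l$ for $\lceil n_j/w(y_l)\rceil$ rounds. Let $\bar r_l$ and $\bar c_l$ be the sample means of these pulls.
4. For $x\in S_i$, clip $\sum_la_l(x)\bar r_l/w(y_l)$ to $[0,1]$ and $\sum_la_l(x)\bar c_l/w(y_l)$ to $[\lambda,1]$. Let $\hat\mu(x)$ be the quotient of the two, and let $\hat\mu^+=\sup_{S_i}\hat\mu$.
5. Set $u_i\leftarrow\hat\mu^++b_j$, $\ S_i\leftarrow\{x\in S_i:\hat\mu(x)\ge\hat\mu^+-2b_j\}$ and $j_i\leftarrow j+1$.

---

### 3.2 Theoretical analysis

**Theorem 2.** *If $N(\varepsilon)<\infty$, then on every instance of $\mathcal I(w)$ the B–Jet algorithm has*

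$$\mathcal R(B)\lesssim\varepsilon B+\sqrt{(N(\varepsilon)+1)B}.$$

*Consequently, $\mathcal R_w(B)\lesssim\Phi(B)+\sqrt B$.*

*Proof.* We may assume $K\le B$, since otherwise (2) gives the bound. Call the sum of $\mu_c(x_t)$ over a phase its *weight*. A phase $j$ has weight at most $2qn_j$, and at least $\lambda n_j$ if it is completed. By (1),

$$\mathbb E\sum_{\text{completed }(i,j)}n_j\le\frac{B+1}\lambda.\tag{4}$$

Each phase has finitely many rounds, so the algorithm stops almost surely and (3) applies. We bound in turn the estimation errors, the gaps of the arms pulled, and their sum.

**Step 1.** Condition on the past at the start of phase $j$ of cell $i$, and imagine the phase run to its end. Let $Y$ be the largest error among its $2q$ sample means, each error divided by the corresponding $w(y_l)$. An observation at $y$ lies in $[0,1]$ and has variance at most $w(y)$. Bernstein's inequality therefore gives

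$$\mathbb P(\min\{1,Y\}\ge s)\le4q\,e^{-n_js^2/3}\qquad(s>0).$$

By Theorem 1, $\mu_r/w$ and $\mu_c/w$ are within $C_1L\varepsilon$ of linear functions of $\phi_i$. Their clipped estimates thus have error at most $(1+2q)C_1L\varepsilon+2q\min\{1,Y\}$ on $S_i$. Taking the quotient multiplies this bound by at most $2/\lambda^2$, so

$$E_{i,j}:=\sup_{S_i}|\hat\mu-\mu|\le\eta+\frac{4q}{\lambda^2}\min\{1,Y\}.$$

Let $X_{i,j}=(E_{i,j}-b_j)_+$ if the phase is completed, and $X_{i,j}=0$ otherwise. Integrating the tail from $\delta_j$ gives

$$\mathbb E[X_{i,j}\mid\text{past}]\lesssim\frac{n_j^{-1/2}}{e+\bar n/n_j}\le\min\Big\{n_j^{-1/2},\frac{n_j^{1/2}}{\bar n}\Big\}.\tag{5}$$

The right side is at most $\bar n^{-1/2}$, and its sum over $j$ is $\lesssim\bar n^{-1/2}$.

**Step 2.** A phase lowers $\sup_{S_i}\mu$ by at most $2X_{i,j}$. Indeed, the near–maximizers of $\hat\mu$ survive. If $x$ is eliminated, the new supremum is therefore at least

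$$\hat\mu^+-E_{i,j}\ge\hat\mu(x)+2b_j-E_{i,j}\ge\mu(x)-2X_{i,j}.$$

Also, the new index is at least the old supremum minus $X_{i,j}$. Fix a cell $i^*$ on which $\mu$ has supremum $\mu^*$, and let $\xi=2\sum_jX_{i^*,j}$. It follows that $u_{i^*}\ge\mu^*-\xi$ at all times. By (5), $\mathbb E\xi\lesssim\bar n^{-1/2}$.

Every survivor of phase $j$ of cell $i$ has $\mu(x)\ge u_i-4b_j-X_{i,j}$. Phase $j+1$ starts only when $u_i\ge u_{i^*}$, so every arm pulled in it satisfies

$$\Delta(x)\le\xi+4\eta+\frac{16q}{\lambda^2}\delta_j+X_{i,j}.\tag{6}$$

**Step 3.** We insert (6) into (3). The phases numbered $0$ contribute $\lesssim K\le\sqrt{KB}$.

The realized costs sum to at most $B+1$, and $\delta_j\le2\bar n^{-1/2}$ when $n_j>\bar n$. So $\xi$, $\eta$ and these $\delta_j$ together contribute $\lesssim\varepsilon B+B\bar n^{-1/2}$.

The remaining terms are determined before phase $j+1$ starts, so we may multiply them by its weight. The $\delta_j$ with $n_j\le\bar n$ contribute

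$$\lesssim K\sum_{j:\,n_j\le\bar n}\sqrt{n_j\ln(e+\bar n/n_j)}\lesssim K\sqrt{\bar n}.$$

By (5), the $X_{i,j}$ contribute

$$\lesssim\mathbb E\sum_{i,j}n_jX_{i,j}\lesssim\bar n^{-1/2}\,\mathbb E\sum_{\text{started }(i,j)}n_j\lesssim\bar n^{-1/2}(K+B).$$

The last step uses (4): a started phase $j\ge1$ follows a completed phase of the same cell with $n_{j-1}=n_j/2$. Since $\bar n=B/K$, the total is $\lesssim\varepsilon B+\sqrt{KB}$.

For the second claim, take $\varepsilon=2(\Phi+\sqrt B)/B$. If $\varepsilon>1$, use (2). Otherwise $\varepsilon B>\Phi$ forces $N(\varepsilon)\le\varepsilon\Phi$, and the first claim gives the result. □

The lower bound adapts the change of measure of [3, 10], with information counted per unit of budget. It holds even if the learner knows the cost exactly.

**Theorem 3.** *For every admissible $\mu_c$ and every policy, the supremum of $\mathcal R(B)$ over the instances of $\mathcal I(w)$ with this cost is at least $\Phi(B)/64-2\sqrt B$.*

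*Proof.* Suppose first that $\varepsilon\le1$ and that $U_1,\dots,U_n$ are disjoint $\varepsilon$–wide balls, with $n\ge8$ and $\varepsilon^2B\le n/64$. Let $h_i$ be the corresponding functions. The supremum of $|h_i|/\mu_c$ on $\mathcal A_+$ is finite and at least $\varepsilon$. Multiplying $h_i$ by a number in $[-\frac14,\frac14]$, we obtain $g_i$ with

$$|g_i|\le\varepsilon\mu_c/4,\qquad\sup_{\mathcal A_+}g_i/\mu_c=\varepsilon/4 .$$

Let instance $0$ have $\mu_r=\mu_c/2$, and let instance $i$ have $\mu_r=\mu_c/2+g_i$. Rewards and costs are independent Bernoulli variables. All these instances lie in $\mathcal I(w)$.

Let $W_i=\sum_{t\le\tau}c_t\mathbf 1\{x_t\in U_i\}$. Since $\sum_iW_i\le2B$, some $i$ has $\mathbb E_0W_i\le2B/n$. The inequality $\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}$ shows that a pull of $x$ contributes at most $\varepsilon^2\mu_c(x)\mathbf 1\{x\in U_i\}$ to the divergence from instance $0$ to instance $i$. The divergence of the first $T$ rounds of the stopped history is thus at most $\varepsilon^2\mathbb E_0W_i\le1/32$. Applying Pinsker's inequality and letting $T\to\infty$ gives

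$$\mathbb E_iW_i\le\frac{2B}n+\frac{2B}8\le\frac B2 .$$

On instance $i$, the policy earns at most $\frac{B+1}2+\frac\varepsilon4\mathbb E_iW_i$ in expectation, while $\mathrm{OPT}\ge(\frac12+\frac\varepsilon4)B-1$. Its regret is at least $\varepsilon B/8-3/2$.

Now take any $\varepsilon\le1$ and any integer $n$ with $8\le n\le N(\varepsilon)$. Apply the above with $\min\{\varepsilon,\frac18\sqrt{n/B}\}$ in place of $\varepsilon$. Since $\sqrt{nB}\ge\min\{\varepsilon B,n/\varepsilon\}$, the regret is at least $\frac1{64}\min\{\varepsilon B,n/\varepsilon\}-\frac32$. Finally, an $\varepsilon$ with $N(\varepsilon)<8$ has $\min\{\varepsilon B,N(\varepsilon)/\varepsilon\}\le\sqrt{8B}$, so the bound it requires is negative. □

By Lemma 1(a), the function $\rho^\beta\chi_{\rho,x}$ has bounded norm. So there is a constant $C_2$ such that

$$\mathcal B(\rho,x)\subset\mathcal A_+\ \text{ and }\ \rho^\beta\ge C_2\varepsilon w(x)\quad\Longrightarrow\quad\mathcal B(\rho,x)\text{ is }\varepsilon\text{–wide}.\tag{7}$$

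The set $\mathcal A_+=\{\mu_c>0\}$ is open and nonempty. Hence $N(\varepsilon)=\Omega(\varepsilon^{-D/\beta})$, and $\Phi(B)/\sqrt B\to\infty$. Theorems 2 and 3 now answer our question.

**Corollary 1.** *For every envelope, $\mathcal R_w(B)\asymp\Phi(B)$ for all large $B$. Sublinear minimax regret is possible if and only if $N(\varepsilon)<\infty$ for every $\varepsilon>0$. If $N(\varepsilon)=\Theta(\varepsilon^{-1/\sigma}\ln^k\frac1\varepsilon)$ as $\varepsilon\to0$, then*

$$\mathcal R_w(B)=\Theta\Big(B^{\frac{\sigma+1}{2\sigma+1}}(\ln B)^{\frac{k\sigma}{2\sigma+1}}\Big).$$

The classical rate corresponds to $\sigma=\beta/D$ and $k=0$, and it is always a lower bound.

## 4 Analysis of specific costs

We now evaluate $N(\varepsilon)$. Throughout, $B$ is large and $\varepsilon$ is small, unless its value is specified. A *dyadic* number is one of $1,\frac12,\frac14,\dots$. By Lemma 1(c), every $\varepsilon$–wide ball of radius $\rho$ contains a point $y$ with

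$$\rho^\beta\gtrsim\varepsilon w(y).\tag{8}$$

**Flat costless arms** Call an arm $z$ *flat* if $J_z\mu_c=0$. When $\beta\le1$, every costless arm is flat.

**Theorem 4.** *If an admissible cost has a flat arm, then $\mathcal R_w(B)\asymp B$.*

*Proof.* We may assume that the flat arm $z$ lies in the closure of $\mathcal A_+$. If it does not, replace it by a nearest point of that closure, which is flat by continuity of the derivatives.

Choose $x_n\in\mathcal A_+$ with $\|x_{n+1}-z\|<\|x_n-z\|/3$, and put $\rho_n=\|x_n-z\|/2$. The balls $\mathcal B(\rho_n,x_n)$ are disjoint. The functions $h_n=\chi_{\rho_n,x_n}\mu_c$ have $\|h_n\|_\beta\lesssim1$ by Lemma 1(b), and $\lambda\le|h_n|_w\le1$. So $N(\varepsilon_0)=\infty$ for some $\varepsilon_0\in(0,1]$, and $\Phi(B)\ge\varepsilon_0B$. □

In the Lipschitz model of [18], excluding costless arms is therefore unavoidable. With more smoothness, flat arms are the only obstacle on an interval.

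**Theorem 5.** *Let $D=1$, and suppose that an admissible cost has no flat arm. Then $\mathcal R_w(B)\asymp B^{\frac{\beta+1}{2\beta+1}}$. Moreover, a single policy that is not told $w$ has regret $O(B^{\frac{\beta+1}{2\beta+1}})$ on every instance without flat arms, with a constant that depends on the instance.*

*Proof.* **Step 1.** Each zero of $\mu_c$ has an integer order between $1$ and $\ell$, so the zeros are isolated and finite in number. Let $d(x)$ be the distance to the nearest zero, with $d\equiv1$ if there is none. Then $w\gtrsim d^\ell$.

Every $h\in\mathcal F$ vanishes at each zero to at least the same order as $\mu_c$. Taylor's formula thus gives $|h|_w\lesssim\max_{a\le\ell}\|h^{(a)}\|_\infty$. By Lemma 1(c), each $\varepsilon$–wide ball has radius $\gtrsim\rho_0:=\varepsilon^{1/(\beta-\ell)}$.

Group a family of disjoint $\varepsilon$–wide balls by the point $y$ in (8). Only $O(1)$ of them have $d(y)\le\rho_0$. For dyadic $s\ge\rho_0$, at most $O(1+s/(\varepsilon s^\ell)^{1/\beta})$ have $d(y)\in(s/2,s]$. Since $\ell<\beta$, summing over $s$ gives

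$$N(\varepsilon)\lesssim\varepsilon^{-1/\beta}+\ln(1/\rho_0).\tag{9}$$

This proves the first claim.

**Step 2.** When $w$ is unknown, the learner builds an envelope. Put $\nu=B^{-\beta/(\beta-\ell)}$ and use the virtual costs $(c_t+\nu)/2$, whose mean is $v=(\mu_c+\nu)/2$. Fix a small constant $\gamma$ depending only on $\beta$.

The stopping rule of [7] samples a $[0,1]$–valued variable of positive mean until the sum reaches a threshold of order $\gamma^{-2}\ln B$. With probability at least $1-B^{-2}$, it returns the mean up to relative error $\gamma/8$. Estimating one value of $v$ in this way costs $O(\ln B)$.

Starting from $I=[0,1]$, estimate $v$ at $\ell+1$ equally spaced points of $I$, and call the first estimate $\hat v_I$. Accept $I$ if all the estimates are within $\gamma\hat v_I$ of $\hat v_I$ and $L|I|^\beta\le\gamma\hat v_I$. Otherwise, halve $I$ and treat both halves in the same way.

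Suppose that the estimates are accurate. On an accepted interval, $v$ is within $\gamma\hat v_I$ of its Taylor polynomial, which is within $3\gamma\hat v_I$ of $\hat v_I$ at the $\ell+1$ points. For small $\gamma$, Lagrange interpolation gives $|v-\hat v_I|\le\hat v_I/2$ on $I$.

An interval is accepted whenever $|I|/\min_Id$ is below a small constant. Without zeros, this follows from uniform continuity. With zeros, it follows from $|\mu_c'|\lesssim\mu_c/d$ and $d^\beta\lesssim\mu_c$. In the latter case $\beta>1$, so $I$ is also accepted whenever $|I|/\nu$ is below a small constant. Thus $O(1)$ intervals are split at each of $O(\ln B)$ depths. With probability $1-O(B^{-2}\ln B)$, the procedure spends $O(\ln^2B)$ and produces the piecewise constant function $\hat w=\min\{1,3\hat v_I/2\}$, with $\hat w/3\le v\le\hat w$.

**Step 3.** With virtual rewards $\lambda r_t/2$, the virtual instance lies in $\mathcal I(\hat w)$, with $1/3$ in place of $\lambda$. Run B–Jet on it, with $\varepsilon=B^{-\beta/(2\beta+1)}$ and a virtual budget equal to half the remaining real budget. The real budget is not exceeded before the virtual one.

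Since $\hat w\gtrsim d^\ell+\nu$, inequality (8) shows that the count (9) holds for $\hat w$ with $\rho_0=(\varepsilon\nu)^{1/\beta}$. By Theorem 2 and (2), the expected real reward is at least

$$B\sup_x\frac{\mu_r(x)}{\mu_c(x)+\nu}-O\big(B^{\frac{\beta+1}{2\beta+1}}\big).$$

Near a zero $z$ of order $m$, and for $f\in\{\mu_r,\mu_c\}$, we have

$$\frac{f(x)}{(x-z)^m}=\int_0^1\frac{(1-s)^{m-1}}{(m-1)!}f^{(m)}(z+s(x-z))\,ds .$$

Both quotients are $(\beta-\ell)$–Hölder, and the one for $\mu_c$ is nonzero at $z$. So $\mu$ extends to a $(\beta-\ell)$–Hölder function on $[0,1]$. Some $x$ therefore has $d(x)\ge B^{-1/(\beta-\ell)}$ and $\mu(x)\ge\mu^*-O(1/B)$. At this arm $\nu/\mu_c(x)=O(1/B)$, so the supremum above is at least $\mu^*-O(1/B)$. Now (2) completes the proof. □

**Monomial costs** In higher dimension, intermediate rates appear. For a vector $m$ of nonnegative integers, write $x^m=\prod_ix_i^{m_i}$, $|m|=\sum_im_i$ and $m(S)=\sum_{i\in S}m_i$. From here on we take $L\ge\|w\|_\beta$, so that $w$ is itself an admissible cost.

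**Lemma 2.** *If $g\in C^{|m|}(\mathcal A)$ and $|g(x)|\le Cx^m$ for some finite $C$, then $|g(x)|\le\|\partial^mg\|_\infty\,x^m$.*

*Proof.* For $j<m_i$, the derivative $\partial_i^jg$ vanishes on the face $x_i=0$. So do its derivatives in the other coordinates, up to total order $|m|$. Apply Taylor's formula to $g$ in $x_1$, then to $\partial_1^{m_1}g$ in $x_2$, and so on. At each step only the remainder survives. □

**Theorem 6.** *Let $w(x)=x^m$. If $\beta\le|m|$, then $\mathcal R_w(B)\asymp B$. Otherwise, let $\sigma>0$ be the unique solution of*

$$\sum_{i=1}^D\max\{\sigma,m_i\}=\beta,$$

*and let $k$ be the number of indices with $m_i=\sigma$. Then*

$$\mathcal R_w(B)\asymp B^{\frac{\sigma+1}{2\sigma+1}}(\ln B)^{\frac{k\sigma}{2\sigma+1}}.$$

*Proof.* If $\beta\le|m|$, the origin is flat and Theorem 4 applies. Assume $\beta>|m|$, so that $\ell\ge|m|$. We show that $N(\varepsilon)\asymp\varepsilon^{-1/\sigma}\ln^k\frac1\varepsilon$.

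Let $P=\{i:m_i>\sigma\}$. For $s\in(0,1]^D$, put $\rho_s=(\varepsilon s^m)^{1/\beta}$. Raising $\rho_s^\beta=\varepsilon s^m$ to the power $1/\sigma$ and using the equation for $\sigma$, we obtain

$$\prod_i\frac{s_i}{\rho_s}=\varepsilon^{-1/\sigma}\prod_{i:\,m_i<\sigma}s_i^{1-m_i/\sigma}\ \prod_{i\in P}\Big(\frac{\rho_s}{s_i}\Big)^{m_i/\sigma-1}.\tag{10}$$

**Step 1.** Let $\mathcal B(\rho,x)$ be $\varepsilon$–wide, as witnessed by $h$. Its *type* is the vector $s$ obtained by rounding each $\max\{x_i,\rho\}$ up to a dyadic number. Let $S=\{i:x_i\le2\rho\}$. Lemmas 2 and 1(c) give

$$|h(y)|\lesssim\rho^{\beta-m(S)}\prod_{i\in S}y_i^{m_i}.$$

For $i\notin S$ we have $y_i\ge s_i/4$ on the ball, and for $i\in S$ we have $s_i\le4\rho$. Hence $\varepsilon\le|h|_w\lesssim\rho^\beta/s^m$. This shows that $\rho_s\lesssim\rho\le s_i$ for every $i$, and also that $s_i\gtrsim\varepsilon^{1/(\beta-|m|)}$.

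The balls of type $s$ lie in $\prod_i[0,2s_i]$. Comparing volumes, the number of disjoint ones is at most a constant times (10). We sum this bound over the types.

First fix the coordinates outside $P$. The map $(\log_2s_i)_{i\in P}\mapsto(\log_2(s_i/\rho_s))_{i\in P}$ is affine, with a fixed linear part of determinant $1-m(P)/\beta>0$. Its values at the possible types lie in a translate of a fixed lattice, and their coordinates are bounded below. The last product in (10) therefore sums to $O(1)$. Each coordinate with $m_i<\sigma$ then gives a convergent geometric series. Each coordinate with $m_i=\sigma$ takes $O(\ln\frac1\varepsilon)$ values. This proves the upper bound on $N(\varepsilon)$.

**Step 2.** Set $s_i=1$ if $m_i<\sigma$, and choose any dyadic $s_i\ge\varepsilon^{1/(2\beta)}$ if $m_i=\sigma$. For $i\in P$ set $s_i=\rho$, where $\rho$ solves $\rho^\beta=C\varepsilon s^m$ for a large constant $C$. A solution exists because $m(P)<\beta$, and it satisfies $\rho\le(C\varepsilon)^{1/\beta}$.

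Consider balls $\mathcal B(\rho,x)$ with $x_i=0$ for $i\in P$, and whose $i$–th side lies in $(s_i/2,s_i)$ for $i\notin P$. By (10), we can place $\gtrsim\varepsilon^{-1/\sigma}$ disjoint ones. Each supports the function

$$h(y)=\rho^{\beta-m(P)}\chi_{\rho,x}(y)\prod_{i\in P}y_i^{m_i}.$$

This function lies in $\mathcal F$ and has $\|h\|_\beta\lesssim1$ by Lemma 1(a). Letting $y\to x$ shows that $|h|_w\ge\rho^\beta/s^m=C\varepsilon$. For large $C$, the balls are thus $\varepsilon$–wide. Different choices of $s$ give disjoint balls, and there are $\gtrsim\ln^k\frac1\varepsilon$ choices. Corollary 1 completes the proof. □

**Table 1.** Order of the minimax regret on $[0,1]^2$, without and with a costless edge.

| Smoothness | $w\equiv1$ | $w=x_1$ |
|---|---|---|
| $\beta\le1$ | $B^{(\beta+2)/(2\beta+2)}$ | $B$ |
| $1<\beta<2$ | $B^{(\beta+2)/(2\beta+2)}$ | $B^{\beta/(2\beta-1)}$ |
| $\beta=2$ | $B^{2/3}$ | $B^{2/3}(\ln B)^{1/3}$ |
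| $\beta>2$ | $B^{(\beta+2)/(2\beta+2)}$ | $B^{(\beta+2)/(2\beta+2)}$ |

These rates are not limits of the rates for positive costs.

**Corollary 2.** *Let $D\ge2$, $m\ne0$ and $w_\nu=(x^m+\nu)/2$. For every $\beta$, we have $\mathcal R_{w_\nu}(B)\asymp B$ uniformly over $0<\nu\le B^{-\beta/(D-1)}$.*

*Proof.* Take a face of $\mathcal A$ on which $x^m=0$. By (7), every ball of radius $(C_2\nu)^{1/\beta}$ centered on this face is $1$–wide. So $N(1)\gtrsim\nu^{-(D-1)/\beta}\ge B$, and Theorem 3 applies. □

On a costless face, the reward must vanish exactly, and this ties the nearby ratios to derivatives of the reward. If the face costs $\nu>0$, reward fluctuations of size $\nu$ become possible there, and each of them changes the ratio by a constant.

**Analytic costs** The last row of Table 1 reflects a general fact, valid however singular the set of costless arms is.

**Theorem 7.** *Let $w$ be real–analytic on a neighborhood of $\mathcal A$. There is $\beta_0(w)<\infty$ such that $\mathcal R_w(B)\asymp B^{\frac{\beta+D}{2\beta+D}}$ for all $\beta>\beta_0(w)$.*

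*Proof.* **Step 1.** We use Hironaka's resolution theorem, as stated in [1]. Let $F$ be analytic and not identically zero near a point of $\mathbb R^D$. Then a neighborhood of that point is the image of a $D$–dimensional analytic manifold under a proper analytic map $\pi$, such that $F\circ\pi$ is locally, in suitable coordinates, a monomial times a nonvanishing function.

Apply this to $F=w\prod_ix_i(1-x_i)$. By unique factorization, each factor of $F$ also becomes a monomial times a nonvanishing function. Each open orthant of a small coordinate cube is therefore mapped either into $\mathcal A$ or into its complement. Keep the closures of the orthants of the first kind. By compactness and rescaling, we obtain finitely many analytic maps $\pi_j:[0,1]^D\to\mathcal A$ whose images cover $\mathcal A$, with $w(\pi_j(u))\asymp u^{m^{(j)}}$.

Let $M=\max\{1,\max_j|m^{(j)}|\}$, and let $\beta>\beta_0:=DM^2$. Lemma 2, applied to each $h\circ\pi_j$, gives

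$$|h|_w\lesssim\max_{|a|\le M}\|\partial^ah\|_\infty\qquad(h\in\mathcal F).$$

By Lemma 1(c), every $\varepsilon$–wide ball has radius $\gtrsim\rho_0:=\varepsilon^{1/(\beta-M)}$. Moreover, $u^{m^{(j)}}\ge(\min_iu_i)^M$ and the maps $\pi_j$ are Lipschitz. Hence $\mathrm{vol}\{w\le s\}\lesssim s^{1/M}$.

**Step 2.** Group a family of disjoint $\varepsilon$–wide balls by the dyadic $s$ for which $\max\{w(y),\rho_0^M\}\in(s/2,s]$, with $y$ as in (8). There are $O(\ln\frac1\varepsilon)$ groups. A ball in group $s$ has radius $\gtrsim\rho_s:=(\varepsilon s)^{1/\beta}\ge\rho_0$. It therefore contains a cube of side $\asymp\rho_s$ that contains $y$. On this cube $w\lesssim s+\rho_s$, since $w$ is Lipschitz. Comparing volumes, the size of the group is

$$\lesssim(s+\rho_s)^{1/M}\rho_s^{-D}\lesssim\varepsilon^{-D/\beta}s^{1/M-D/\beta}+\varepsilon^{-\frac{D-1/M}{\beta-M}}.$$

Since $\beta>DM^2$, we have $\frac1M>\frac D\beta$ and $\frac{D-1/M}{\beta-M}<\frac D\beta$. Summing over $s$ gives $N(\varepsilon)\lesssim\varepsilon^{-D/\beta}$, and Corollary 1 applies. □

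## 5 Conclusions and future works

A BCAB with costless arms is learnable exactly when, at each accuracy, only finitely many disjoint balls can hide a change of that size in the ratio. The number of such balls determines the minimax regret up to constants. Costless arms always force linear regret under a Lipschitz assumption, and they leave the classical rate intact for analytic costs when the smoothness is large enough.

Three questions remain open. First, we removed the knowledge of the envelope only on an interval, and we do not know its price in higher dimension. Second, our bounds concern the budget alone: we do not bound the number of rounds or the cost of computing the cells of Theorem 1. Third, our guarantees are worst–case over rewards, and it would be useful to combine them with the instance–dependent behavior of B–Zoom.
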